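# Strongly Adaptive Regret under Generalized Online Label Shift by Conservation of Wealth

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. (KDD 2025) learn a representation under *generalized online label shift* with an ensemble of coin-betting learners. Their main theorem asserts expected regret $\widetilde O(\|\mathbf u\|\sqrt{|I|})$ on every interval $I$ against every comparator $\mathbf u\in\mathbb R^n$. We show that this statement is false as printed, and we give a short proof of a corrected one. For losses of range $B$, as in their setting, we obtain $O((B+\|\mathbf u\|)\sqrt{|I|\log T})$, again for all intervals and all comparators. We keep their outer loop and base learners, and replace the meta weights by one common weight computed from observed loss values. This weight makes the total wealth of the ensemble a *martingale*, so the proof needs no meta regret, base regret or imported regret bound. Lower bounds show that neither the additive term nor the use of loss values can be avoided in general. For independently drawn environments, it suffices to add up the base learners.

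**Keywords:** label shift; strongly adaptive regret; coin betting; online ensemble

## 1 Introduction

In generalized online label shift (GOLS), class proportions change over time, while an unknown representation has a fixed distribution within each class [18]. Qian et al. [17] learn this representation with a two-loop method called AGOE. Its outer loop moves the parameters by a step $\Delta_t$ and samples a gradient along that step. Its inner loop chooses $\Delta_t$ by combining coin-betting learners with AdaNormalHedge. Their Theorem 1 states that

$$\mathbb E[\mathbf{Reg}_I(\mathbf u)]\le\widetilde O\big(\|\mathbf u\|\sqrt{|I|}\big)\quad\text{for all intervals } I \text{ and all }\mathbf u\in\mathbb R^n.\tag{1}$$

The published proof has two gaps. It drops terms that do not vanish at $\mathbf u=\mathbf 0$. It also applies the AdaNormalHedge theorem, which assumes losses in $[0,1]$ [14], to learners whose outputs can grow exponentially. We show that (1) is in fact false, so no proof of the printed statement exists.

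We therefore prove a corrected statement. A fixed-radius comparator enters the regret only through the sum of the gradients. It is thus enough to bound that sum and the learner's own cumulative loss. The base learners already bet on the first quantity, and we add scalar bets on the second. If the step is the ratio of the two total bets, their expected gains cancel. No bettor can then become rich in expectation, and this bounds both quantities.

**Contribution.** We establish three results.

- We give a *self-contained proof* of the corrected bound from one martingale and one elementary lemma (Theorem 1). For independent environments, it also works with no meta learner (Corollary 1).
- We *refute* (1), and show that both of our changes are needed at the generality of Theorem 1 (Propositions 1 and 2).
- We give a short proof for the *original weights* under the range condition that the published argument omits (Proposition 3).

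## 2 Related Work

We review the closest results and the sources of our ingredients.

**Strongly Adaptive Regret.** Daniely et al. [6] introduce geometric covering intervals, with one multiplicative weight per interval. Jun et al. [12] sharpen the logarithmic factor. Such analyses bound a meta regret and a base regret, as does the recent work of Jacobsen et al. [11]. Cutkosky [4] avoids the expert algorithm through a method for combining constrained learners. However, these interval guarantees depend on the diameter of the domain and do not cover all of $\mathbb R^n$. Jacobsen and Cutkosky [10] argue informally that a bound like (1) is likely unattainable for unconstrained linear losses. Our Proposition 1 follows their reasoning. We know of no proof of the theorem of [17] other than the published argument.

**Coin Betting.** The base learner is the Krichevsky–Trofimov (KT) bettor [13], extended to vectors by Orabona and Pál [15]. Lemma 1 is their wealth bound up to constants. We reprove it from the KT mixture and a hyperbolic cosine inequality in the manner of Pinelis [16]. Adding parameter-free learners is an idea of Cutkosky [3]. Our scalar bets use the Prod update [2], with interval-dependent rates as in [6].

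**Conversions and Lifting.** Identity (2) below is the basis of the online-to-non-convex conversion of Cutkosky et al. [5], which builds on Zhang et al. [19]. Playing a vector divided by a scalar is the conic lifting used in Blackwell approachability and online optimization [1, 8, 9]. Our observation is that the scalar coordinate can be fed *differences of loss values*, which remain bounded however long the step is.

## 3 Problem Formulation

We use the outer loop of [17]. At round $t$, the learner chooses $\Delta_t$ from its past observations and sets $\Phi_t=\Phi_{t-1}+\Delta_t$. The environment supplies an objective $L_t:\mathbb R^n\to\mathbb R$, of which the learner sees an empirical version $\widehat L_t$. For an independent $s_t$ uniform on $[0,1]$, define

$$\mathbf g_t=\nabla L_t(\Phi_{t-1}+s_t\Delta_t),\qquad \widehat{\mathbf g}_t=\nabla\widehat L_t(\Phi_{t-1}+s_t\Delta_t),\qquad \mathbf{Reg}_I(\mathbf u)=\sum_{t\in I}\langle\mathbf g_t,\Delta_t-\mathbf u\rangle.$$

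**Assumption 1 (Bounded and Unbiased Feedback).** *For every $t$:*

- *(a) $\|\nabla\widehat L_t\|\le1$ and $\sup\widehat L_t-\inf\widehat L_t\le B$, where $B>0$.*
- *(b) $\widehat L_t$ satisfies the fundamental theorem of calculus along every segment.*
- *(c) Given the past and $L_t$, the mean of $\nabla\widehat L_t(\Phi)$ is $\nabla L_t(\Phi)$ for every $\Phi$.*

These conditions come from [17]. The gradient normalization is made in its Appendix B.2, and the loss bound is stated in its Section 4.2. Condition (b) is the "well-behaved" condition of its Lemma 4. Condition (c) is the unbiasedness that it obtains by supposing that the classifier is estimated accurately.

Like the regret analysis of [17], we treat the objectives as abstract functions. They may be non-convex and non-smooth, and they may depend on the past.

Let $\mathbb E_t$ denote expectation given everything before round $t$, including $\Delta_t$. Put

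$$r_t=\frac{\widehat L_t(\Phi_t)-\widehat L_t(\Phi_{t-1})}{B}\in[-1,1].$$

Integrating over $s_t$ with (b), and then using (c), gives

$$B\,\mathbb E_t[r_t]=\mathbb E_t\langle\widehat{\mathbf g}_t,\Delta_t\rangle=\mathbb E_t\langle\mathbf g_t,\Delta_t\rangle.\tag{2}$$

## 4 Our Approach

The inner loop runs one learner on each geometric covering interval, that is, on each member of

$$\mathcal J=\{[i2^k,(i+1)2^k-1]:i\ge1,\ k\ge0\}.$$

**(i) Base Learner.** For $J\in\mathcal J$, define the gradient sum and the wealth

$$S_t^J=\sum_{\tau\in J,\ \tau\le t}\widehat{\mathbf g}_\tau,\qquad W_t^J=1-\sum_{\tau\in J,\ \tau\le t}\langle\widehat{\mathbf g}_\tau,\Delta_\tau^J\rangle.$$

At a round $t\in J$, the learner outputs

$$\Delta_t^J=-\frac{S_{t-1}^J}{t-\min J+1}\,W_{t-1}^J.\tag{3}$$

This is the rule of [15] on which [17] relies. Equation (4) of [17] omits the "$+1$", and our negative results cover both versions.

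**(ii) Common Weight.** Set $\Lambda_J=\ln(4\max J)$ and $\eta_J=\min\{1/2,\sqrt{\Lambda_J/|J|}\}$. Each interval also keeps a scalar wealth

$$V_t^J=\prod_{\tau\in J,\ \tau\le t}(1+\eta_Jr_\tau).$$

The step is

$$\Delta_t=p_t\sum_{J\ni t}\Delta_t^J,\qquad p_t=\frac{B}{\sum_{J\ni t}\eta_JV_{t-1}^J}.\tag{4}$$

**Remark 1.** Round $t$ involves $\lfloor\log_2t\rfloor+1$ learners, one gradient and two loss values on the current batch. The rule uses the bounds in Assumption 1(a). It does not use the horizon, the interval or the comparator.

## 5 Theoretical Guarantees

All proofs are in Appendix A. We begin with the failure of (1), which occurs even without noise or distribution shift.

**Proposition 1 (Failure of the Printed Bound).** *For every $T\ge1$ and $M>0$, there is a continuously differentiable, 1-Lipschitz $L:\mathbb R\to\mathbb R$ of range at most $2MT$ with the following property. If $\widehat L_t=L_t=L$ for all $t$, then AGOE satisfies*

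$$\mathbf{Reg}_{[1,T]}(2M)\ge MT\qquad\text{or}\qquad\mathbb E[\mathbf{Reg}_{[\tau,\tau]}(0)]\ge M/2\ \text{ for some }\tau\le T.$$

Taking $M=1/(2T)$ refutes (1) with $B=1$. Taking $M=T$ refutes even the bound $(1+\|\mathbf u\|)\sqrt{|I|}$ with extra factors polylogarithmic in $T$, $\|\mathbf u\|$ and $B$. Restoring the dropped terms therefore does not repair the published proof.

Our main result is the corrected guarantee, in which the comparator may be chosen in hindsight.

**Theorem 1 (Strongly Adaptive Regret for All Comparators).** *Under Assumption 1, the rule (3)–(4) satisfies, for every interval $I=[a,b]$ and every $U\ge0$,*

$$\mathbb E\Big[\max_{\|\mathbf u\|\le U}\mathbf{Reg}_I(\mathbf u)\Big]\le(14B+19U)\sqrt{|I|\ln(4b)}.$$

This gives the rate in (1) whenever $\|\mathbf u\|\ge B$. In GOLS, the environments are sampled from a common distribution. If these samples are independent, the additive term shrinks and the algorithm simplifies.

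**Corollary 1 (No Meta Learner).** *Suppose also that each $\widehat L_t$ is independent of the past and has the same mean function $\bar L$. Then the plain sum $\Delta_t=\sum_{J\ni t}\Delta_t^J$, which uses neither $B$ nor loss values, satisfies*

$$\mathbb E\Big[\max_{\|\mathbf u\|\le U}\mathbf{Reg}_I(\mathbf u)\Big]\le B+19U\sqrt{|I|\ln(4b+B)}.$$

**Remark 2 (Comparison of Proofs).** The argument of [17] imports the KT regret bound, the AdaNormalHedge theorem and a covering lemma. The first of these rests on a wealth bound and an estimate of a Fenchel conjugate. Our proof needs only the wealth bound and the covering, and we prove both in a few lines. A one-line cancellation and the inequality $\ln(1+x)\ge x-x^2$ replace the AdaNormalHedge analysis. No conjugate is needed, which also removes the factor $\sqrt{\log\|\mathbf u\|}$.

Next, we show that both changes in Theorem 1 are necessary.

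**Proposition 2 (Necessity).** *Fix $B>0$, a horizon $T$, a divisor $m$ of $T$, and any algorithm, possibly randomized. In each case below, the conclusion holds in some one-dimensional environment satisfying Assumption 1, for some $I\subseteq[1,T]$ of length $m$.*

*(i) If the algorithm observes the whole function $\widehat L_t$, then for $u=B$,*

$$\mathbb E[\mathbf{Reg}_{[1,T]}(u)]\ge\frac{uT}{4000\sqrt m}\qquad\text{or}\qquad\mathbb E[\mathbf{Reg}_I(0)]\ge\frac{B\sqrt m}{200}.$$

*(ii) If it observes only $s_t$ and $\widehat{\mathbf g}_t$, as AGOE does, then for $u=2Bm$,*

$$\mathbb E[\mathbf{Reg}_{[1,T]}(u)]\ge\frac{uT}{4000m}\qquad\text{or}\qquad\mathbb E[\mathbf{Reg}_I(0)]\ge\frac{Bm}{100}.$$

By (i), no algorithm attains (1), and the term $B\sqrt{|I|}$ is needed for lengths up to $T/\mathrm{polylog}\,T$. By (ii) with $T=m^4$, no gradient-only algorithm attains Theorem 1, even with more logarithmic factors.

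Finally, we treat the original weights under the condition that AdaNormalHedge requires.

**Proposition 3 (Original Weights).** *Under Assumption 1, combine the learners (3) by AdaNormalHedge as in [17]. Suppose that almost surely $|\langle\widehat{\mathbf g}_t,\Delta_t-\Delta_t^J\rangle|\le1$ for all $t\le b$ and $J\ni t$. Then for $I=[a,b]$ and every $\mathbf u$,*

$$\mathbb E[\mathbf{Reg}_I(\mathbf u)]\le O\Big((1+\|\mathbf u\|)\sqrt{|I|\ln\big(2b(1+\|\mathbf u\|)\big)}\Big).$$

**Remark 3 (Scope).** The environments in Proposition 2 depend on past iterates. We do not decide whether unmodified AGOE satisfies the corrected bound for independent environments with fixed $B$. We also make no claim about the stationarity rate in Corollary 1 of [17]. Its derivation needs a bound on $\|\Delta_t\|$ that neither AGOE nor (4) enforces.

## 6 Conclusion

The strongly adaptive guarantee of [17] needs an additive term and, for general loss sequences, a different weighting rule. With these corrections, it holds for every interval and comparator because the ensemble conserves its expected wealth. For independent environments, the same proof applies to the unweighted sum of the base learners.

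## A Proofs

The proof of Theorem 1 is contained in Section A.2 and uses none of the propositions.

### A.1 Proof of Proposition 1

*Proof.* Take $\Phi_0=0$, and let $d_1,d_2,\dots$ be the steps of AGOE when every gradient is $-1$. They are deterministic and nonnegative, being convex combinations of nonnegative bets.

If $d_t<M$ for all $t\le T$, let $L$ have slope $-1$ on $[0,MT]$ and level off just outside it. Every query lies in this segment, so $\mathbf{Reg}_{[1,T]}(2M)=\sum_t(2M-d_t)\ge MT$.

Otherwise, let $\tau$ be the first round with $d_\tau\ge M$, and put $x=\sum_{t<\tau}d_t\le M(T-1)$. Choose $L$ with slope $-1$ on $[0,x]$, leveling off just left of $0$, and equal to $L(x)+M/2$ on $[x+M,\infty)$. Then $\Phi_{\tau-1}=x$ and $\Delta_\tau=d_\tau$, so (2) gives $\mathbb E[\mathbf{Reg}_{[\tau,\tau]}(0)]=M/2$.

In both cases the pieces can be joined smoothly with $|L'|\le1$ and range at most $2MT$. □

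### A.2 Proof of Theorem 1

*Proof.* We show that expected wealth is conserved, deduce two bounds on each $J\in\mathcal J$, and sum them. A quantity without a time subscript denotes its value at the end of $J$.

**(i) Conservation of Wealth.** All wealths are positive. Indeed, the $k$-th round $t$ of $J$ multiplies $W^J_{t-1}$ by $1+\langle S_{t-1}^J,\widehat{\mathbf g}_t\rangle/k\ge1/k$, and multiplies $V^J_{t-1}$ by at least $1/2$. Every wealth and step is bounded for fixed $t$, so all expectations exist.

By (4), the total wealth changes at round $t$ by

$$\sum_{J\ni t}\Big(\eta_JV_{t-1}^J\,r_t-\langle\widehat{\mathbf g}_t,\Delta_t^J\rangle\Big)=\frac{Br_t-\langle\widehat{\mathbf g}_t,\Delta_t\rangle}{p_t}.$$

Since $p_t$ is determined by the past, this change has mean zero by (2). At most $\sum_{k\ge0}T/2^k=2T$ intervals start by time $T$, each with two units of wealth. Their expected total at time $T$ is therefore at most $4T$. Taking $T=\max J$ and applying Jensen's inequality, we obtain

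$$\mathbb E\ln W^J\le\Lambda_J,\qquad\mathbb E\ln V^J\le\Lambda_J.\tag{5}$$

**(ii) From Wealth to Sums.** We use the following bound for the base learner.

**Lemma 1.** *Let $m\ge1$, let $\mathbf v_1,\dots,\mathbf v_m$ have norm at most $1$, and put $S_k=\sum_{i\le k}\mathbf v_i$. Then*

$$\prod_{k=1}^m\Big(1+\frac{\langle S_{k-1},\mathbf v_k\rangle}{k}\Big)\ge\frac{1}{2\sqrt m}\exp\Big(\frac{\|S_m\|^2}{4m}\Big).$$

*Proof of Lemma 1.* Define

$$F_k=\frac1\pi\int_{\mathbb R}\frac{\cosh(z\|S_k\|)}{\cosh^{k+1}z}\,dz,$$

so that $F_0=1$. Fix $k\ge1$. Write $x=\|S_{k-1}\|\le k-1$ and $\langle S_{k-1},\mathbf v_k\rangle=cx$ with $|c|\le1$. Then

$$\|S_k\|^2\le\tfrac{1+c}2(x+1)^2+\tfrac{1-c}2(x-1)^2.$$

The function $y\mapsto\cosh(z\sqrt y)$ is nondecreasing and convex on $[0,\infty)$, as its power series shows. Hence

$$\cosh(z\|S_k\|)\le\cosh(zx)\cosh z+c\,\sinh(zx)\sinh z.$$

Divide by $\pi\cosh^{k+1}z$ and integrate. The first term gives $F_{k-1}$. Integration by parts turns the second into $(cx/k)F_{k-1}$, with no boundary term because $x<k$. Thus $F_k\le(1+cx/k)F_{k-1}$, and the product in the lemma is at least $F_m$. Finally, $\cosh^{m+1}z\le e^{(m+1)z^2/2}\le e^{mz^2}$, so

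$$F_m\ge\frac1\pi\int_{\mathbb R}e^{z\|S_m\|-mz^2}\,dz=\frac{e^{\|S_m\|^2/(4m)}}{\sqrt{\pi m}}.\qquad\diamond$$

By Lemma 1, $\|S^J\|^2\le4|J|\big(\ln W^J+\Lambda_J/2\big)$. With (5), this gives

$$\mathbb E\|S^J\|\le\sqrt{6|J|\Lambda_J}.\tag{6}$$

For the scalar wealth, $\ln(1+x)\ge x-x^2$ on $|x|\le1/2$ gives $\sum_{t\in J}r_t\le(\ln V^J)/\eta_J+\eta_J|J|$. If $|J|\ge4\Lambda_J$, then (5) yields

$$\mathbb E\sum_{t\in J}r_t\le2\sqrt{|J|\Lambda_J}.\tag{7}$$

If $|J|<4\Lambda_J$, then (7) follows directly from $r_t\le1$.

**(iii) Arbitrary Intervals.** Members of $\mathcal J$ are nested or disjoint, so the maximal ones inside $I$ partition $I$. At most two have the same length, since among three, the middle one would have its dyadic parent inside $I$. The pieces therefore satisfy

$$\sum_J\sqrt{|J|}\le2\sqrt{|I|}\sum_{k\ge0}2^{-k/2}\le7\sqrt{|I|},\qquad\Lambda_J\le\ln(4b).$$

The vectors $\widehat{\mathbf g}_t-\mathbf g_t$ are martingale differences with second moment at most $1$. Their sum over $I$ thus has expected norm at most $\sqrt{|I|}$. By (2), (6) and (7),

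$$\begin{aligned}\mathbb E\max_{\|\mathbf u\|\le U}\mathbf{Reg}_I(\mathbf u)&=B\,\mathbb E\sum_{t\in I}r_t+U\,\mathbb E\Big\|\sum_{t\in I}\mathbf g_t\Big\|\\&\le(14B+7\sqrt6\,U)\sqrt{|I|\ln(4b)}+U\sqrt{|I|}.\end{aligned}$$

The theorem follows because $7\sqrt6+1<19$. □

### A.3 Proof of Corollary 1

*Proof.* Both $\Phi_{t-1}$ and $\Phi_t$ are determined before $\widehat L_t$ is drawn. Hence (2) telescopes:

$$\mathbb E\sum_{t=a}^b\langle\mathbf g_t,\Delta_t\rangle=\mathbb E\sum_{t=a}^b\langle\widehat{\mathbf g}_t,\Delta_t\rangle=\mathbb E\big[\bar L(\Phi_b)-\bar L(\Phi_{a-1})\big]\in[-B,B].$$

This bounds the learner's own loss by $B$. Applied to $[1,T]$, it also shows that the plain sum satisfies $\mathbb E\sum_{\min J\le T}W_T^J\le2T+B$. Thus (6) holds with $\ln(4\max J+B)$ in place of $\Lambda_J$, and step (iii) above bounds the gradient sum. □

### A.4 Proof of Proposition 2

*Proof.* Let $h(y)=y^2/(1+y^2)$, so that $0\le h\le1$ and $|h'|\le2/3$. For parameters $\theta,\rho>0$ and $\sigma_t\in\{0,1\}$, set

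$$L_t(\Phi)=\theta\rho\Big(-\frac{\tanh y}{20}+\sigma_th(y)\Big),\qquad y=\frac{\Phi-\Phi_{t-1}}\rho.$$

Environment $P_0$ has $\sigma_t\equiv0$. For an interval $I$ of length $m$, environment $P_I$ has $\sigma_t=1$ exactly on $I$. Below we choose the noise so that the laws of the observations under $P_0$ and $P_I$ are within total variation distance $1/5$. Call round $t$ *long* if $y_t=\Delta_t/\rho$ satisfies $|y_t|>1$.

Under $P_0$, the conditional expected regret of round $t$ against $u=2\rho$ is

$$\frac{\theta\rho}{20}\cdot\frac{(2-y_t)\tanh y_t}{y_t},$$

extended by continuity at $y_t=0$. The second factor is always at least $-1$, and it is at least $3/4$ when the round is not long. If the expected fraction of long rounds is at most $2/5$, then

$$\mathbb E[\mathbf{Reg}_{[1,T]}(u)]\ge\frac{\theta\rho T}{20}\Big(\frac35\cdot\frac34-\frac25\Big)=\frac{\theta uT}{800}.$$

Otherwise, split $[1,T]$ into blocks of length $m$. On some block $I$, this expected fraction exceeds $2/5$ under $P_0$, and hence exceeds $1/5$ under $P_I$. Long rounds have $h(y_t)\ge1/2$, so under $P_I$,

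$$\mathbb E[\mathbf{Reg}_I(0)]\ge\theta\rho m\Big(\frac1{10}-\frac1{20}\Big)=\frac{\theta\rho m}{20}.$$

**(i) Full Feedback.** Take $\theta=1/(5\sqrt m)$ and $\rho=B/2$. Let $\widehat L_t=\rho(-\theta\tanh(y)/20+\xi_th(y))$, where the $\xi_t$ are independent signs with means $\theta\sigma_t$. Assumption 1 holds. Each biased sign has Kullback–Leibler divergence at most $\theta^2$ from a fair sign. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [7] bounds the distance by $\sqrt{m\theta^2/2}<1/5$.

**(ii) Gradient Feedback.** Take $\theta=1/(5m)$ and $\rho=Bm$. Let $N$ be a mean-zero, $B$-periodic function whose derivative is a symmetric triangle wave with range $[-1/2,1/2]$. Let $\widehat L_t(\Phi)=L_t(\Phi)+N(\Phi+\zeta_t)$, with independent $\zeta_t$ uniform on $[0,B]$. Its range is at most $1.1\theta\rho+B/8<B$, and its slope is at most $\theta+1/2<1$ in absolute value. So Assumption 1 holds.

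The observed gradient is $\mathbf g_t$ plus independent noise uniform on $[-1/2,1/2]$. While the two histories agree, the gradients in the two environments differ by at most $\theta$ on $I$ and coincide elsewhere. Coupling the observations round by round bounds the distance by $m\theta=1/5$.

Substituting these parameters gives both claims. □

### A.5 Proof of Proposition 3

*Proof.* We shorten the potential argument of [14] by allowing a constant increase per round. Let $x_t^J=\langle\widehat{\mathbf g}_t,\Delta_t-\Delta_t^J\rangle$. Let $R^J$ and $C^J$ be the running sums of $x_t^J$ and $|x_t^J|$ on $J$. Put $\psi(R,C)=\exp([R]_+^2/(3C))$ with $\psi(0,0)=1$, and define $\mu,\omega$ by $\psi(R\pm1,C+1)=\mu\pm\omega$. AdaNormalHedge weights the active learners in proportion to $\omega$, so $\sum_{J\ni t}\omega^Jx_t^J=0$.

If $R\le0$, then $\mu\le e^{1/3}$. If $R>0$, put $z=R^2/(3C)$. Using $\ln\cosh v\le v^2/2$,

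$$\ln\mu\le\frac{R^2+1}{3(C+1)}+\frac{2R^2}{9(C+1)^2}\le\frac{(3C+2)z+1}{3C+3}\le\max\{z,1\}.$$

In both cases $\mu\le\psi(R,C)+2$. Since $\psi$ is convex on $\{|R|\le C\}$, for $|x|\le1$ we have

$$\psi(R+x,C+|x|)\le(1-|x|)\psi(R,C)+|x|\mu+x\omega\le\psi(R,C)+x\omega+2.$$

At most $t$ learners are active at round $t$. The learners started by time $b$ therefore have total potential at most $2b+b(b+1)\le4b^2$. Hence $R^J\le\sqrt{3|J|\ln(4b^2)}$ at the end of every $J\subseteq[1,b]$.

The empirical regret of base learner $J$ is at most $1-W^J+\|\mathbf u\|\|S^J\|$. This is nonpositive if $W^J\ge1+b\|\mathbf u\|$. Otherwise, Lemma 1 bounds it by

$$1+2\|\mathbf u\|\sqrt{|J|\ln\big(2\sqrt b\,(1+b\|\mathbf u\|)\big)}.$$

Add $R^J$, sum over the partition from Section A.2(iii), and take expectations using Assumption 1(c). □
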